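# INEXPERIENCED RL AGENTS GET ALMOST NOTHING: SHARP WORST-CASE REGRET WHEN A VISIT REVEALS A STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fraser & Létourneau (2022) bound the regret of an inexperienced agent from below by comparing MDPs that agree at every state it has visited. We determine how strong such a bound can be. Consider MDP families with $n$ uncertain states, any finite number of actions, and $T$-step returns in $[0,1]$. An agent plays $pn$ episodes, is told the dynamics and rewards of each state where it has acted, and outputs a policy. In the limit $n\to\infty$, the minimax regret of the worst family is $1-\exp(-\Theta_p(2^T))$ for every $p<1$, and $(1-e^{-\sqrt{2T}+O(\ln T)})/p$ for every $p\ge1$. The regret lower bounds use product families and apply also to ordinary agents. The matching upper bounds use the extra feedback.

## 1 INTRODUCTION

How well can a reinforcement learning (RL) agent do before it has had time to see its environment? Fraser & Létourneau (2022) ask this for a family of MDPs whose local structure varies independently over $n$ states. Under a shattering condition with parameters $\alpha<1/2$ and $\nu<1$, they state that $(1-\epsilon)n$ steps of experience leave regret at least $\epsilon\alpha\nu/2$. Their argument is generous to the agent, since the bad MDP may be chosen with prescribed dynamics and rewards at all visited states. We ask for the largest regret that can be forced on an agent with this much information.

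We count experience in episodes, normalize the $T$-step return to $[0,1]$, and allow any finite action space. Let $\mathfrak R_T(p)$ be the minimax regret after $pn$ episodes, for the worst family with $n$ uncertain states, as $n\to\infty$. Theorem 1 gives

$$
\begin{aligned}
1-\mathfrak R_T(p)&=\big(\Theta(p)\big)^{2^T-1} &&\text{for } 0<p\le 1,\\
1-\mathfrak R_T(1-\epsilon)&=\exp\!\big(-2^{\,T-(1/2+o(1))\ln^2(1/\epsilon)}\big) &&\text{as }\epsilon\to0,\text{ for } T\ge\ln^2(1/\epsilon),\\
1-p\,\mathfrak R_T(p)&=e^{-\sqrt{2T}+O(\ln T)} &&\text{for } p\ge1,\ T\ge2 .
\end{aligned}
$$

So there is a sharp threshold at $n$ episodes. Below it, the return an agent can count on is doubly exponentially small in the horizon, even when some policy always earns return 1. This requires many actions, since otherwise guessing does better. With two actions and two local models per state, we show that $pn$ episodes, for $p<1/2$, may improve on guessing by only a factor independent of $T$. The lower bounds on regret also hold when experience is counted in steps, provided each episode costs at least one step.

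The bound $\mathfrak R_T(p)\le1/p$ follows from the counting argument behind $E^3$ and R-max (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002). We show that its constant is optimal as $T\to\infty$, and find by how much it can be improved at finite $T$. Minimax theory for tabular RL with sampled transitions determines the order of magnitude of cumulative regret (Domingues et al., 2021; Zhang et al., 2023; Zamir et al., 2026). With very few episodes it says that a constant fraction of the return is lost, but not how much is left.

Our hard families are combination locks with a random state at each level, as used for imitation learning by Rajaraman et al. (2020). The closest mathematics comes from hashing: an episode runs until it meets an unexplored state, much as a key probes until it meets an empty slot. The doubly exponential decay is that of multilevel hash tables (Broder & Karlin, 1990). Filter hashing (Fotakis et al., 2005) and funnel hashing (Farach-Colton et al., 2024) fill a $1-\epsilon$ fraction of a table with $O(\ln^2(1/\epsilon))$ probes, and the latter paper proves this order optimal for greedy insertion. Our choice of layer widths adapts these constructions.

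The hashing lower bounds do not supply an agent. They concern a fixed distribution of probe sequences, whereas an agent does not know which policy to follow and must react to what it finds. Our main step is to show that this ignorance costs nothing at the precision above, including the constant $1/2$. We use posterior sampling (Strens, 2000; Osband et al., 2013), a Cauchy–Schwarz step like that of Russo & Van Roy (2016), and minimax duality as in Bubeck et al. (2015).

## 2 THE HARDEST MDP FAMILIES - MATCHING BOUNDS ON MINIMAX REGRET

### 2.1 Setting and notation

A family $\mathcal M$ consists of MDPs $M=(\tau,R)$ that share a finite state space $S$, a finite action space $A$ and an initial distribution $\rho$. The family may be infinite and is known to the agent. The *local model* of $M$ at $s$ is the pair $(\tau_s,R_s)$ of transition probabilities and rewards out of $s$. A state is *uncertain* if its local model varies over $\mathcal M$. A *product family* is one in which local models can be chosen independently at different states.

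The agent plays $N$ episodes of $T$ steps in an unknown $M\in\mathcal M$, each starting from $\rho$. It may adapt and randomize freely. Under *ordinary feedback* it sees states and rewards. Under *full feedback* it is also told $(\tau_s,R_s)$ after acting at $s$. At the end it outputs a policy from the set $\Pi$ of maps $S\to A$.

### 2.2 Return and minimax regret

The return of a trajectory is $\frac1T\sum_{t=1}^TR(s_t,a_t,s_{t+1})$, and we assume it always lies in $[0,1]$. A single reward may therefore be as large as $T$; Example 3 treats rewards in $\{0,1\}$. The regret $\mathrm{Reg}(M,\pi)$ is the largest expected return in $M$ of a policy in $\Pi$, minus that of $\pi$. Put

$$\mathfrak R_T(n,N)=\sup_{\mathcal M}\ \inf_{\text{agent}}\ \sup_{M\in\mathcal M}\ \mathbb E\,\mathrm{Reg}(M,\hat\pi),$$

where $\mathcal M$ ranges over families with at most $n$ uncertain states, the agent has full feedback, and $\hat\pi$ is its output.

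We write $\mathfrak R_T(p)$ for either the lower or the upper limit of $\mathfrak R_T(n,\lfloor pn\rfloor)$ as $n\to\infty$. Every bound below holds for both. Constants in $O(\cdot)$ are absolute.

### 2.3 Cascades

**Definition 1.** Fix $K\ge2$, $v\in(0,1]$, and positive *widths* $w_1,\dots,w_T$ with sum at most 1. The *cascade* with these parameters is the following product family with $K$ actions.

1. The states are an absorbing sink and disjoint layers $S_1,\dots,S_T$, with $|S_t|=\lfloor w_tn\rfloor$. The initial state is uniform on $S_1$ with probability $v$, and is the sink otherwise.
2. Each state in a layer has one unknown correct action, its *key*. In $S_t$ with $t<T$, the key leads to a uniformly random state of $S_{t+1}$. In $S_T$ it pays $T$ and leads to the sink.
3. All other actions lead to the sink, and all other rewards are zero.

Every member has optimal expected return $v$. To treat both kinds of feedback together, we introduce a random *price* $J$, the first visit on which a state can be passed. Under ordinary feedback $J$ is uniform on $\{1,\dots,K\}$. Under full feedback $J=1$ with probability $1/K$, and $J=2$ otherwise.

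**Lemma 1.** *Fix a cascade's parameters and $p>0$. Suppose that positive numbers $f_t$, called flows, and the loads $\lambda_t=f_t/w_t$ satisfy*

$$f_1\ge vp,\qquad f_{t+1}\ge w_t\,\mathbb E(Z_t-J+1)^+,$$

*where $Z_t$ is Poisson with mean $\lambda_t$ and independent of $J$. Then, for every agent with $\lfloor pn\rfloor$ episodes, there is a member of the cascade in which its output has expected return at most*

$$v\prod_{t=1}^TP(J\le Z_t+1)+o(1).$$

*The $o(1)$ term, as $n\to\infty$, does not depend on the agent.*

*Proof.* We average over independent uniform keys, and append one evaluation episode in which the output policy is run.

Generate the experiment as follows. Draw independent prices $J_s$. Under ordinary feedback, declare the $J_s$-th distinct action tried at $s$ to be its key. Under full feedback, declare the first action tried to be the key if $J_s=1$, and otherwise draw the key uniformly from the other actions. This gives the same law as uniform keys. In both cases the first $J_s-1$ visits to $s$ end in the sink.

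Draw in advance which episodes start in $S_1$. For each layer, also draw an i.i.d. uniform sequence of landing states for successive training arrivals, and a separate landing state for evaluation. Let $V_s(j)$ count the occurrences of $s$ among the first $j$ entries of its layer's sequence.

Suppose at most $j$ training episodes reach $S_t$. Then at most $\sum_{s\in S_t}(V_s(j)-J_s+1)^+$ of them pass it. Moreover, the evaluation episode can pass it only by landing on a state with $J_s\le V_s(j)+1$.

For $j=\lfloor fn\rfloor$ and $Z$ Poisson with mean $f/w_t$, we have in probability

$$\frac1n\sum_{s\in S_t}(V_s(j)-J_s+1)^+\to w_t\,\mathbb E(Z-J+1)^+,\qquad
\frac{|\{s\in S_t:J_s\le V_s(j)+1\}|}{|S_t|}\to P(J\le Z+1).$$

Indeed, the means converge by the Poisson limit of the binomial. Changing one price or one landing state changes either count by at most $K$, so both counts have variance $O(K^2(n+j))$.

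These random variables do not involve the agent, and their limits are continuous in $f$. By induction on $t$, for every $\delta>0$, with probability tending to 1 at most $(f_t+\delta)n$ training episodes reach $S_t$. The evaluation landing states are independent and uniform, so letting $\delta\to0$ gives the bound. □

Under full feedback, with $\theta=1-1/K$, the lemma applies with

$$f_{t+1}=f_t-\theta w_t(1-e^{-\lambda_t}),\qquad P(J\le Z_t+1)=1-\theta e^{-\lambda_t}.\tag{1}$$

The number of actions in $\mathfrak R_T$ is unrestricted. Letting $K\to\infty$, we obtain by continuity

$$\mathfrak R_T(p)\ge v\Big(1-\prod_{t=1}^T(1-e^{-\lambda_t})\Big)\quad\text{whenever}\quad f_1\ge vp,\quad f_{t+1}=f_t-w_t(1-e^{-\lambda_t}).\tag{2}$$

**Remark 1.** If $w_{t+1}=w_t/2$ in (2), then $\lambda_{t+1}=2(\lambda_t-1+e^{-\lambda_t})\le\lambda_t^2$. Hence $k$ consecutive layers of halving width, the first with load $\lambda$, contribute a factor of at most $\lambda^{2^k-1}$ to the product.

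### 2.4 Posterior sampling

We now construct an agent for an arbitrary family with at most $n$ uncertain states. No product or layered structure is assumed. Suppose first that the family is finite and that $M$ is drawn from a known prior. Fix an optimal policy $\pi_M\in\Pi$ for each member.

The agent keeps a record $H_i$ after $i$ episodes, and a set $U_i$ of uncertain states not yet recorded. Initially $U_0$ contains all uncertain states. In episode $i+1$ it draws $M'$ from the posterior given $H_i$ and runs $\pi_{M'}$. Let $\sigma_{i+1}$ be the first of $s_1,\dots,s_T$ that lies in $U_i$, or $\bot$ if there is none. The agent records $\sigma_{i+1}$ and, if it is a state, records its local model and removes it from $U_i$. All other observations are discarded.

For the analysis, let $\omega$ be the sequence of the first $T$ states of one further trajectory of $\pi_M$ in $M$, independent of everything else given $M$. Let $L_i$ be the number of distinct states of $U_i$ on $\omega$, and define

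$$r_i=P(L_i>0),\qquad u_i=\mathbb E|U_i|,\qquad z_i(s)=P(s\in\omega\mid H_i).$$

We have $L_i\le T$, and $L_i$, $r_i$, $u_i$ are nonincreasing in $i$.

Until a trajectory enters $U_i$, its law is the same in all MDPs consistent with $H_i$. Also, $M$ and $M'$ are independent and identically distributed given $H_i$. This gives the property on which the analysis rests:

$(\ast)$ *Given $H_i$, the variable $\sigma_{i+1}$ is independent of $(M,\omega)$ and has the same law as the first state of $\omega$ in $U_i$ (taken to be $\bot$ if there is none).*

In particular,

$$u_i-u_{i+1}=r_i,\qquad\text{so}\qquad u_N+\sum_{i<N}r_i\le n.\tag{3}$$

**Lemma 2.** *If $r_N\le\beta$ for every finite family with at most $n$ uncertain states and every prior, then $\mathfrak R_T(n,N)\le\beta$.*

*Proof.* Score each policy by its expected return, counting trajectories that meet $U_N$ in their first $T$ states as zero. The agent can compute these scores, and it outputs a maximizer. Scores never exceed true expected returns. The score of $\pi_M$ falls short of its true expected return by at most $P(L_N>0\mid M,H_N)$. So the regret averaged over the prior is at most $r_N$.

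For a finite family there are finitely many deterministic agents. The minimax theorem therefore gives one randomized agent with expected regret at most $\beta$ on every member.

For an infinite family, view an agent as assigning to each history a distribution on $A$ or, at the end, on $\Pi$. Agents then form a compact product of simplices. Expected regret in a fixed MDP depends continuously on finitely many coordinates. The finite intersection property completes the proof. □

The next lemma shows that removing one unexplored state from the optimal trajectory costs one squaring of the probability.

**Lemma 3.** *Let $0<q\le1$, and let $k,b\ge0$ be integers with $N-b\ge2^k$. If $u_b\le(N-b)/q$ and $P(L_b\le k)\ge\mu>0$, then*

$$1-r_N\ge\mu^{2^k}(q/12)^{2^k-1}.$$

*Proof.* Put $u=(N-b)/q$. Fix $j\ge1$ and $i\ge b$. For $s\in U_i$, let $y(s)$ be the probability, given $H_i$, that $L_i=j$ and that $s$ is the first state of $\omega$ in $U_i$. By $(\ast)$, $P(\sigma_{i+1}=s\mid H_i)\ge y(s)$. Using the independence in $(\ast)$, and then Cauchy–Schwarz twice, with $0/0=0$,

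$$P(L_{i+1}<j)-P(L_i<j)\ \ge\ \mathbb E\sum_{s\in U_i}y(s)^2\ \ge\ \mathbb E\,\frac{P(L_i=j\mid H_i)^2}{|U_i|}\ \ge\ \frac{P(L_i=j)^2}{u}.$$

Suppose $P(L_i\le j)\ge x>0$ at the start of a stage of $N'$ episodes. During the stage, $D_i=x-P(L_i<j)$ is at most $P(L_i=j)$. As long as it stays positive, it satisfies $D_{i+1}\le D_i-D_i^2/u$, and so $1/D_{i+1}\ge1/D_i+1/u$. At the end of the stage, therefore,

$$P(L_i\le j-1)\ge x-\frac{x}{1+xN'/u}=\frac{x^2N'/u}{1+xN'/u}.$$

Use $k$ successive stages, the $t$-th of length $N'=\lfloor2^{-t}(N-b)\rfloor$. Then $2^{-t-1}q\le N'/u\le1/2$, so stage $t$ turns the bound $x$ into at least $x^22^{-t}q/3$. It follows that

$$P(L_N=0)\ge\mu^{2^k}\prod_{t=1}^k(2^{-t}q/3)^{2^{k-t}}.$$

Finally, $\sum_{t=1}^kt2^{k-t}=2^{k+1}-k-2\le2(2^k-1)$. □

Near the threshold we need a second estimate. A state that is unlikely to lie on $\omega$ has a fair chance of never being recorded. So if almost all states get recorded, most of them must have been likely to lie on $\omega$ at the time. This is in the spirit of Yao's (1985) analysis of hashing, except that our probabilities change as the agent learns.

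**Lemma 4.** *For $0\le b<c\le N$ and $0<\zeta<1$,*

$$\mathbb EL_b-\mathbb EL_c\ge\zeta\Big[u_b-u_c-u_N(1-\zeta)^{-(N-b)}\Big].$$

*Proof.* We first show, by backward induction on $i$, that for $s\in U_i$,

$$P(s\in U_N\mid H_i)\ge(1-z_i(s))^{N-i}.\tag{4}$$

This is trivial for $i=N$. By $(\ast)$, we have $\mathbb E[z_{i+1}(s)\mid H_i,\sigma_{i+1}]=z_i(s)$ and $P(\sigma_{i+1}=s\mid H_i)\le z_i(s)$. The induction hypothesis and Jensen's inequality, applied given $(H_i,\sigma_{i+1})$, yield

$$
\begin{aligned}
P(s\in U_N\mid H_i)&\ge\mathbb E\big[\mathbf 1\{\sigma_{i+1}\ne s\}(1-z_{i+1}(s))^{N-i-1}\,\big|\,H_i\big]\\
&\ge P(\sigma_{i+1}\ne s\mid H_i)\,(1-z_i(s))^{N-i-1}\ \ge\ (1-z_i(s))^{N-i}.
\end{aligned}
$$

Call $s$ *light* if $s\in U_i$ and $z_i(s)<\zeta$ for some $b\le i<c$. Applying (4) at the first such $i$ gives

$$P(s\in U_N)\ge(1-\zeta)^{N-b}P(s\text{ is light}).$$

Thus the expected number of light states is at most $u_N(1-\zeta)^{-(N-b)}$.

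Now $L_i-L_{i+1}=\mathbf 1\{\sigma_{i+1}\in\omega\}$. By $(\ast)$ this has expectation $\mathbb Ez_i(\sigma_{i+1})$, where $z_i(\bot)=0$. Episodes $b+1,\dots,c$ record $u_b-u_c$ distinct states on average. Each one that is not light contributes at least $\zeta$ to $\sum_{b\le i<c}z_i(\sigma_{i+1})$. □

We sum this estimate over windows that shrink geometrically toward the last episode.

**Lemma 5.** *There are absolute constants $\ell_0,C_0>0$ with the following property. Let $\ell\ge\ell_0$, put $\eta=e^{-\ell}$, and let $N$ be sufficiently large in terms of $\ell$. If $Nr_N\ge(1-\eta)n$, then there are times $b<c$ with $N-c\ge2\eta N$ and*

$$\mathbb EL_b-\mathbb EL_c\ge r_b\big(\ell^2/2-C_0\,\ell\ln\ell\big).$$

*Proof.* By (3) and the hypothesis,

$$u_N+\sum_{i<N}(r_i-r_N)\le\eta n\le2\eta Nr_N.\tag{5}$$

Put $m=\ell-2\ln\ell$, $X_j=\lfloor e^{-j/\ell}N\rfloor$ and $b_j=N-X_j$. For each integer $1\le j<\ell m$, let $x_j=m-j/\ell$ and apply Lemma 4 to the times $b_j<b_{j+1}$ with $\zeta=x_j/X_j$. By (3), $u_{b_j}-u_{b_{j+1}}\ge(X_j-X_{j+1})r_N$. Bounding $u_N$ by (5), we get

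$$\mathbb EL_{b_j}-\mathbb EL_{b_{j+1}}\ge r_Nx_j\left[\frac{X_j-X_{j+1}}{X_j}-\frac{2\eta N}{X_j}\Big(1-\frac{x_j}{X_j}\Big)^{-X_j}\right].$$

The bracket depends only on $\ell$, $j$ and $N$. As $N\to\infty$ it tends to

$$1-e^{-1/\ell}-2\eta e^m=1-e^{-1/\ell}-2/\ell^2>1/\ell-3/\ell^2 .$$

Take $b=b_1$ and $c=b_{\lceil\ell m\rceil}$. Summing over $j$ gives, for large $N$,

$$\mathbb EL_b-\mathbb EL_c\ge r_N\Big(1-\frac3\ell\Big)\int_{1/\ell}^m(m-x)\,dx=r_N\big(\ell^2/2-O(\ell\ln\ell)\big).$$

Since $b\ge N/(\ell+1)$ and $r_i$ is nonincreasing, (5) also gives $r_b-r_N\le2\eta(\ell+1)r_N\le r_N/\ell$. So $r_N$ may be replaced by $r_b$ in the last display. Finally, $N-c\ge e^{-1/\ell}\eta\ell^2N-1\ge2\eta N$. □

### 2.5 Regret bounds

**Theorem 1.** *Let $\mathfrak R_T(p)$ be the limiting minimax regret of Section 2.2, with full feedback, returns in $[0,1]$ and arbitrary finite action spaces. There is an absolute constant $C$ such that the following hold.*

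*(a) For $0<p\le1$ and $T\ge1$,*

$$(p/12)^{2^T-1}\le1-\mathfrak R_T(p)\le(2p)^{2^T-1}.$$

*(b) For $p=1-e^{-\ell}$ with $\ell\ge C$, and $T\ge\ell^2/2+C\ell\ln\ell$,*

$$\left|\log_2\ln\frac1{1-\mathfrak R_T(p)}-\Big(T-\frac{\ell^2}2\Big)\right|\le C\ell\ln\ell .$$

*(c) For $p\ge1$ and $T\ge2$,*

$$T^{-C}e^{-\sqrt{2T}}\le1-p\,\mathfrak R_T(p)\le T^{C}e^{-\sqrt{2T}}.$$

Since $\mathfrak R_T(p)$ is nonincreasing in $p$, parts (a) and (b) imply that $1-\mathfrak R_T(p)=\exp(-\Theta_p(2^T))$ as $T\to\infty$, for every $0<p<1$.

*Proof.* **Lower bounds on regret.** For (a), apply (2) and Remark 1 with $v=1$, $f_1=p$ and $w_t=2^{-t}$.

For (b) and (c), fix an integer $h\ge3$ with $k:=T-h(h+1)/2\ge0$. Put

$$\delta_h=(2h+11)e^{-h}<1,\qquad f_1=1-\delta_h,\qquad v=\min\{1,f_1/p\}.$$

Divide the first $h(h+1)/2$ layers into blocks numbered $j=h,h-1,\dots,1$, in that order. Block $j$ has $j$ layers, each with load $j$. That is, we choose $w_t=f_t/j$ as we run the recursion in (2).

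Block $j$ multiplies the flow by

$$\Big(1-\frac{1-e^{-j}}j\Big)^j\le\exp(-1+e^{-j}).$$

Because $\sum_{j\ge1}e^{-j}<\ln2$, the flow entering block $j$ is at most $2e^{j-h}$, and the flow $g$ leaving block 1 is at most $2e^{-h}$. Within block $j$,

$$w_t=(f_t-f_{t+1})+f_te^{-j}/j.$$

The first terms telescope, and the second terms total at most $2e^{-h}$ per block. So the blocks have total width at most $f_1+2he^{-h}$.

Give the remaining $k$ layers widths $eg,\,eg/2,\,eg/4,\dots$. These total at most $2eg\le11e^{-h}$, so all widths sum to at most 1. The first of these layers has load $1/e$. By (2) and Remark 1,

$$\mathfrak R_T(p)\ge\min\Big\{1,\frac{1-\delta_h}p\Big\}\big(1-e^{1-2^k}\big).\tag{6}$$

For (b), take $h=\lceil\ell+2\ln\ell\rceil$. For large $C$ we have $\delta_h\le e^{-\ell}$ and $k=T-\ell^2/2-O(\ell\ln\ell)\ge1$. Then (6) gives $\ln\frac1{1-\mathfrak R_T(p)}\ge2^{k-1}$, as required.

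For (c) with $T\ge13$, take $h=\lfloor\sqrt{2T}\rfloor-2$. Then $k\ge\sqrt{2T}$, and (6) gives

$$1-p\,\mathfrak R_T(p)\le\delta_h+e^{-k}=O\big(\sqrt T\,e^{-\sqrt{2T}}\big).$$

Smaller $T$ are covered by enlarging $C$.

**Upper bounds on regret.** By Lemma 2 it suffices to bound $r_N$, for $N=\lfloor pn\rfloor$ and large $n$, uniformly over finite families and priors.

For (a), apply Lemma 3 with $b=0$, $k=T$, $\mu=1$ and $q=N/n$.

For (c), put $\ell=\sqrt{2T}+C\ln T$. If $C$ is large enough, then $\ell\ge\ell_0$ and $\ell^2/2-C_0\ell\ln\ell>T$ for every $T\ge2$. Suppose $Nr_N\ge(1-e^{-\ell})n$. Lemma 5 then gives a time $b$ with $\mathbb EL_b>Tr_b$, which contradicts $L_b\le T\,\mathbf 1\{L_b>0\}$. Hence $r_N<(1-e^{-\ell})n/N$.

For (b), suppose first that $r_N>1-e^{-\ell}$. Put $\eta=e^{1-\ell}$. For large $n$ we have $Nr_N\ge(1-\eta)n$, so Lemma 5 applies with $\ell-1$ in place of $\ell$. It gives times $b<c$ with

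$$\mathbb E(T-L_c)\ge\mathbb EL_b-\mathbb EL_c\ge d+1,$$

where $d\le\ell^2/2$ is an integer depending only on $\ell$, and $d=\ell^2/2-O(\ell\ln\ell)$. Consequently $\sum_{j\ge1}P(T-L_c\ge d+j)\ge1$. So for some $j\ge1$,

$$P(L_c\le T-d-j)\ge2^{-j}.$$

By (5), $u_N\le\eta n\le2\eta N\le N-c$, and therefore $u_c\le u_N+(N-c)\le2(N-c)$. Apply Lemma 3 from time $c$ with $q=1/2$:

$$1-r_N\ge\big(2^{-j}/24\big)^{2^{T-d-j}}\ge\exp(-2^{T-d+1}).$$

The last step uses $2^{-j}(j\ln2+\ln24)\le2$.

If instead $r_N\le1-e^{-\ell}$, the same bound holds, because the assumption on $T$ gives $2^{T-d+1}\ge\ell$. This proves (b). □

**Remark 2.** Cascades have the product structure used by Fraser & Létourneau (2022), but they are not uniformly shattered, since visit probabilities depend strongly on the policy. We do not use their Theorem 1. Its proof discards the contributions of states outside the unexplored shattered set, and as printed it needs these to be nonnegative in total. For instance, take $T=2$ and a uniformly random shattered start state. Let the correct action pay 1 and then 0, and let the other action pay 0 and then $1-\xi$. Their definition holds with $\nu=1/2$, yet every policy has regret at most $\xi/2$.

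Three examples show what the lower bound gives in more restricted settings.

**Example 1 (two actions).** For $K=2$ a cascade has two local models per uncertain state, and ordinary feedback already reveals which one holds. *For each $p<1/2$ there is $C_p$ such that, for every $T$ and all large $n$, some two-action cascade with optimal return 1 holds every agent with $pn$ episodes to worst-case expected return $C_p2^{-T}$.* A random policy earns $2^{-T}$ with no experience.

To see this, use (1) with $\theta=1/2$, $v=1$ and $f_1=p$. Fix $\Lambda$ with $2p/(1-e^{-\Lambda})<1$, and give the first $T_0$ layers load $\Lambda$. Their widths are $2(f_t-f_{t+1})/(1-e^{-\Lambda})$, with total at most $2p/(1-e^{-\Lambda})$. The flow through them decreases geometrically.

Give later layers the loads $0.9^i$, for $i\ge0$. Each multiplies the flow by at most $0.7$, so their widths total at most $4.5f_{T_0+1}$. Choose $T_0$, depending only on $p$, so that all widths sum to at most 1, and keep the first $T$ layers. Since $1-e^{-\lambda}/2\le e^\lambda/2$, the product in Lemma 1 is at most $2^{T_0}e^{10}2^{-T}$.

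**Example 2 (ordinary feedback).** Without the extra feedback, the doubly exponential bound lasts much longer. *Fix $p<1/2$, $T$ and $\xi>0$. For large $K$, and then large $n$, some cascade with optimal return 1 holds every agent with $pnK$ episodes of ordinary feedback to worst-case expected return $(2p)^{2^T-1}+\xi$.*

Take $v=1$ and $w_t=2^{-t}$. For uniform $J$ and a Poisson variable $Z$ with mean $\lambda$,

$$\mathbb E(Z-J+1)^+\le\frac{\mathbb EZ(Z+1)}{2K}=\frac{\lambda^2+2\lambda}{2K},\qquad P(J\le Z+1)\le\frac{\lambda+1}K.$$

So Lemma 1 applies with $\lambda_1=2pK$ and $\lambda_{t+1}=(\lambda_t^2+2\lambda_t)/K$. As $K\to\infty$ we have $\lambda_t/K\to(2p)^{2^{t-1}}$, and the claim follows.

**Example 3 (rewards in $\{0,1\}$).** Modify the cascade used for (6) so that every key pays 1, and let $p\le1-\delta_h$. The return is now the fraction of layers passed. Apply Lemma 1 to each initial segment of layers. Since $\sum_{i\ge1}e^{1-2^i}<1$, for large $K$ and $n$ the output passes at most $h(h+1)/2+1$ layers on average over the keys. Thus, for $0<\epsilon\le1/2$, every agent with $(1-\epsilon)n$ episodes has expected regret at least $1-O(\ln^2(1/\epsilon))/T$ on some member.

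## 3 CONCLUSION

When visiting a state reveals its local model, the limiting worst-case regret after $pn$ episodes tends to $\min\{1,1/p\}$ as the horizon grows. We have found the rate on both sides of the threshold. It is doubly exponential below $p=1$, and $e^{-\sqrt{2T}}$ up to polynomial factors in $T$ from $p=1$ onward. These rates mark the limit, for a given number of episodes, of any lower bound that relies only on MDPs agreeing at the visited states.

Three questions remain. The constant in the base of Theorem 1(a) is only located between $1/12$ and $2$. We have not determined the joint dependence on the horizon and a bounded number of actions. Finally, our agent uses full feedback, and we do not know whether the exponent $2^T-1$ of Example 2 can be attained from sampled transitions in every MDP with optimal return 1.
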